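# Warm-Starts Need Almost the Whole Set of Optimal Solutions: Lower Bounds for Learning Predictions in L-/L♮-Convex Function Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictions for warm-starts are usually learned from one optimal solution per past instance. For L-/L♮-convex minimization in $n$ variables, Sakaue and Oki (2023) showed how to learn predictions close to the *sets* of optimal solutions. Their method extracts from every instance a system of $O(n^2)$ inequalities describing that set. We show that this description cannot be substantially shortened in advance.

Suppose that each instance is summarized, independently of the others, by $n^{1-\Omega(1)}$ optimal solutions chosen by any rule, or by any $n^{2-\Omega(1)}$ bits. Then $\exp(n^{\Omega(1)})$ samples are needed to beat a cold start by a constant factor, even when an almost perfect prediction exists. For systems that are not too dense, we determine the price of compression. Shortening the system by a factor $K$ changes the dependence on the relative accuracy from $(C/\varepsilon)^2$ to $(C/\varepsilon)^{\Theta(K)}$, and deleting inequalities at random is essentially optimal. A superpolynomial lower bound persists when the summarizing rule may be revised any constant number of times.

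## 1 Introduction

Predictions learned from past instances can speed up discrete optimization algorithms. Dinitz et al. (2021) established this for bipartite matching, with a procedure that has since become standard: solve the past instances, keep one optimal dual solution of each, and fit a prediction to those solutions.

Sakaue and Oki (2023) observed that this procedure rests on an arbitrary choice, because optimal solutions are rarely unique. For an L-/L♮-convex function $g$ in $n$ variables, they measured a prediction $\hat p$ by its distance $\bar\mu(\hat p;g)$ to the set of all minimizers. They proved that steepest descent warm-started by $\hat p$ takes $O(\bar\mu(\hat p;g)+1)$ iterations. They also proved that $O(n(C/\varepsilon)^2)$ samples suffice to minimize the expected distance over $[-C,C]^n$ to within $\varepsilon$.

Their method needs much more from each instance than the standard procedure does. It constructs an inequality system for the whole optimal set, which can have about $n^2$ entries. The learner then uses only one subgradient, but which one it needs depends on its current prediction.

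Could a good tie-breaking rule, a few representative solutions, or a sketch replace this system? Sakaue and Oki (2023, Appendix A) give an example against selecting the optimal solution nearest to a fixed point. That example leaves room for other rules, and for learners that do more than fit a point to the selected solutions. We rule out all of them.

**Table 1.** Number of samples as a function of what is recorded about each instance.

| Record | Samples | Reference |
|---|---|---|
| The whole inequality system | $O(n(C/\varepsilon)^2)$ suffice | Sakaue and Oki (2023) |
| Any $k$ optimal solutions | $\exp(\Omega((n/(k\log 2C))^{1/3}))$ needed | Theorem 1 |
| Any $b\ge\sqrt n$ bits | $\exp(\Omega((n^2/b)^{1/3}))$ needed | Theorem 1 |
| Any $m/(224K)$ bits, for $m$ inequalities | $(C/\varepsilon)^{\Omega(K)}$ needed | Theorem 2 |
| A random $1/K$ fraction of the system | $n(C/\varepsilon)^{O(K)}$ suffice | Theorem 3 |
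| Any $n^{2-\Omega(1)}$ bits, with $O(1)$ revisions of the rule | $n^{\Omega(\log n)}$ needed | Theorem 4 |

### 1.1 Our Contribution

We call whatever is kept about an instance its *record*. The recording rule may be randomized and computationally unbounded. Except in Section 5, it may not depend on the other instances, and hence not on a learned prediction.

Section 3 shows that records of $n^{2-\Omega(1)}$ bits can be useless. For a concrete case, let $C=\lceil n^{1/4}\rceil$. For every tie-breaking rule and every learner that sees only the selected solutions, there is a distribution with two properties:

- The method of Sakaue and Oki reaches $O(1)$ expected iterations from $O(n^{3/2})$ samples.
- The given learner needs $\exp(n^{1/6-o(1)})$ samples to halve the cold-start error, which is $\Theta(n^{1/4})$.

The lower bound on the prediction error also holds for bipartite matching.

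Section 4 gives a learner that works when most inequalities have been deleted at random. Its sample complexity matches the trade-off proved in Section 3. Together, the two bounds show that the number of optimal solutions per instance required for polynomial learnability is linear in $n$, up to a factor $O(\log^2 n)$.

Section 5 allows the recording rule to be revised between batches of instances, as in periodic retraining. No constant number of batches restores polynomial learnability.

**Remarks and Limitations.** The lower bounds are unconditional. They concern the information kept about an instance, not the time needed to compute one subgradient at the current prediction. Theorems 2 and 3 match up to a constant in the exponent, the factor $n$, and the $O(\log nC)$ bits needed to write an inequality. They do so for $m$ up to about $n^2/(K^2\log(C/\varepsilon))$. For fully dense systems we locate the threshold for polynomial learnability, but not the exact growth rate below it.

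### 1.2 Related Work

Guarantees for warm-starts that refer to one optimal solution per instance appear in Dinitz et al. (2021), Chen et al. (2022), Khodak et al. (2022), Sakaue and Oki (2022), and Srinivas and Blum (2024). Our results are consistent with these, since their benchmark is defined by the selected solutions. Sakaue and Oki (2023, Appendix D) prove an $\Omega(C\sqrt{nT})$ regret bound using instances with unique minimizers, so that bound does not measure the cost of non-uniqueness. Polak and Schmidt (2026) prove computational hardness for a different warm-start learning problem.

Learning from records is a form of non-interactive distributed learning; see Kasiviswanathan et al. (2011) and Shamir (2014). The closest result is due to Dagan and Feldman (2020), who prove exponential lower bounds for non-interactive convex optimization with short messages. We borrow their idea of exchanging two moment-matched distributions between two blocks of variables. Their hard samples are labeled sign vectors, so a message of length linear in the dimension holds an entire sample. A single optimal solution is already that long. Our bounds hold up to nearly quadratic length, and Theorem 4 treats several rounds, a case they raise as an open question.

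Our technical tools have the following origins. The moment-matched distributions come from the dual polynomial for OR (Špalek, 2008; Bun and Thaler, 2013). We hide them as in the pattern matrix method (Sherstov, 2011), and analyze records by the hypercontractive argument of Gavinsky et al. (2007) and Ben-Aroya et al. (2008). Section 5 is a form of pointer chasing (Nisan and Wigderson, 1993).

Section 4 builds on lossy population recovery and its complex-analytic treatment (Dvir et al., 2012; Moitra and Saks, 2013; De et al., 2017; Polyanskiy et al., 2017). There, an exponent $\Theta(K)$ is known for estimating a probability after random erasures. Our lower bound applies to every compression scheme, and our upper bound estimates subgradients.

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$, $V=[n]$, and $V_0=V\cup\{0\}$. We set $p_0=0$ for every $p\in\mathbb R^V$. Throughout, $C$ is a positive integer, $B=[-C,C]^V$, and $a_+=\max\{a,0\}$. We write TV for total variation distance.

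### 2.1 Distance to the Set of Optimal Solutions

A function $g:\mathbb Z^V\to\mathbb R\cup\{+\infty\}$ that is finite somewhere is *L♮-convex* if
$$g(p)+g(q)\ge g(\lceil (p+q)/2\rceil)+g(\lfloor (p+q)/2\rfloor)\quad\text{for all }p,q.$$
L-convex functions are a special case. So are *discrete energy functions*, which are sums of univariate convex functions of differences $p_j-p_i$ with $i,j\in V_0$. An *instance* is an L♮-convex function that has a minimizer. An *inequality* always has the form $p_j-p_i\le c$, with $i,j\in V_0$ and $c\in\mathbb Z$.

**Proposition 1** (Murota, 2003, Sections 5.3 and 5.5, Theorem 7.17). *For every instance $g$, the polyhedron $\operatorname{conv}(\arg\min g)$ is defined by such inequalities, and its integer points are exactly the minimizers. Every nonempty polyhedron defined by such inequalities is the convex hull of its integer points.*

Let $\|p\|_\infty^\pm=\max_{i,j\in V_0}(p_j-p_i)$. The loss of Sakaue and Oki (2023) is
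$$\bar\mu(p;g)=\min\{\|q-p\|_\infty^\pm : q\in\operatorname{conv}(\arg\min g)\}.$$
Put $\gamma_{ij}=\sup\{q_j-q_i:q\in\arg\min g\}$. The next lemma is a version of their shortest-path formula. Appendix A gives a proof.

**Lemma 1.** *We have $\bar\mu(p;g)=\max_{i,j\in V_0}(p_j-p_i-\gamma_{ij})$. If $\arg\min g$ is bounded, then for each $i\in V_0$ the vector $q^{(i)}=(\gamma_{ij}-\gamma_{i0})_{j\in V}$ is a minimizer, and $\gamma_{ij}=q^{(i)}_j-q^{(i)}_i$.*

For a list $I$ of inequalities, let $\operatorname{viol}_I(p)$ be the largest of the values $(p_j-p_i-c)_+$, or $0$ if $I$ is empty. Let $\mathcal G_m$ be the class of instances such that $\bar\mu(\cdot;g)=\operatorname{viol}_I$ on $B$ for some list $I$ of at most $m$ inequalities with $|c|\le2C$. By Lemma 1, every instance with a minimizer in $B$ lies in $\mathcal G_{n(n+1)}$.

### 2.2 Learning from Records

Let $g_1,\dots,g_T$ be independent draws from a distribution $\mathcal D$. Write
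$$F_{\mathcal D}(p)=\mathbb E_{g\sim\mathcal D}[\bar\mu(p;g)],\qquad \mathrm{OPT}_{\mathcal D}=\min_{p\in B}F_{\mathcal D}(p).$$
We assume that these expectations are finite. The *cold start* is the prediction $\mathbf 0$.

A *$b$-bit learner* draws a random seed $\omega$ independently of the instances and forms records $M_\tau(g_\tau,\omega)\in\{0,1\}^b$ for $\tau\in[T]$. It then computes $\hat p\in\mathbb R^V$ from $\omega$ and the records. All these maps are arbitrary. The learner has *accuracy $\varepsilon$* on a class if, for every $\mathcal D$ on that class,
$$\Pr[F_{\mathcal D}(\hat p)\le \mathrm{OPT}_{\mathcal D}+\varepsilon]\ge 2/3.$$

### 2.3 Two Analytic Inequalities

**Proposition 2** (hypercontractivity; O'Donnell, 2014, Chapter 9). *Let $f:\{\pm1\}^N\to\{0,1\}$ have Fourier coefficients $\hat f(U)$, $U\subseteq[N]$, with respect to the uniform distribution. For $\zeta\in[0,1]$,*
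$$\sum_U\zeta^{|U|}\hat f(U)^2\le(\mathbb E f)^{2/(1+\zeta)}.$$

**Proposition 3** (Hardy's inequality, applied to $H'$; Duren, 1970, Section 3.6). *If $H(z)=\sum_{N\ge0}h_Nz^N$ is analytic in a neighborhood of the closed unit disk, then*
$$\sum_{N\ge1}|h_N|\le\frac12\oint_{|z|=1}|H'(z)|\,|dz|.$$

## 3 Sample Complexity Lower Bounds

This section proves two theorems. In both, the hard instances are discrete energy functions with the common effective domain $[-2C,2C]^V\cap\mathbb Z^V$.

**Theorem 1.** *Let $\delta\in(0,1]$ and $b\ge\sqrt n$, and suppose that*
$$K=\Big\lfloor\tfrac1{64}(\delta^2n^2/b)^{1/3}\Big\rfloor\ge1.$$
*For every $b$-bit learner with $T$ samples, there is a distribution $\mathcal D$ such that*
$$F_{\mathcal D}(\mathbf 0)=\frac C3,\qquad \mathrm{OPT}_{\mathcal D}\le\delta\,\frac C3,\qquad \mathbb E[F_{\mathcal D}(\hat p)]\ge\big(1-T2^{-K/2}\big)\frac C3 .$$

**Theorem 2.** *Let $K\ge1$ be an integer, $0<\varepsilon\le C/16$, and $\Lambda=K^2\log_2(C/\varepsilon)$. Suppose that $14\Lambda\le m\le n^2/(126\Lambda)$ and $b\le m/(224K)$. Every $b$-bit learner with accuracy $\varepsilon$ on $\mathcal G_m$ needs*
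$$T\ge\tfrac13(C/\varepsilon)^{K/12}.$$

**Remark 1.** The common domain has three consequences.

1. Any $k$ optimal solutions fit in $\lceil kn\log_2(4C+1)\rceil$ bits. The theorems therefore cover every rule for selecting optimal solutions.
2. Projection and rounding do not depend on the instance and can be counted as part of the learner. A unit step of steepest descent changes $\bar\mu$ by at most one. So Theorem 1 also bounds from below the actual number of unit steps.
3. A value of one of our instances takes $O(\log nC)$ bits. The theorems therefore cover every prediction-independent preprocessing that makes $O(b/\log nC)$ evaluations of $g$.

The idea is as follows. The loss of a prediction depends on whether *at least one* of certain inequalities is present. We give this event different probabilities under two distributions that have the same low-order moments. We then hide the relevant inequalities among many irrelevant ones. The learner may discover which inequalities matter, but only after the records have been written.

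### 3.1 Building Blocks

For a list $I$, define the discrete energy function
$$g_I(p)=\sum_{(p_j-p_i\le c)\in I}(p_j-p_i-c)_+$$
on the integer points of $[-2C,2C]^V$, with value $+\infty$ elsewhere. Call $I$ *simple* if one of the following holds:

- All its indices lie in $V$, all its constants lie in $\{0,-C\}$, and no variable occurs in $I$ with both signs.
- It consists of a single bound, $p_i\le-C$ or $p_i\ge C$.

**Lemma 2.** *If $I$ is simple, then $\bar\mu(p;g_I)\ge\operatorname{viol}_I(p)$ for all $p\in\mathbb R^V$, with equality on $B$.*

*Proof.* Let $p\in B$. For a list of the first kind, let $q_i$ be the maximum of $p_i$ and all values $p_j-c$ with $(p_j-p_i\le c)\in I$. Variables that occur with a positive sign do not move, so $q$ satisfies $I$. Also $q\in[-C,2C]^V$ and $0\le q_i-p_i\le\operatorname{viol}_I(p)$ for all $i$. For a single bound, obtain $q$ by moving the one coordinate to that bound.

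In both cases, the polytope defined by $I$ within $[-2C,2C]^V$ contains $q$. By Proposition 1, it equals $\operatorname{conv}(\arg\min g_I)$. Hence $\bar\mu(p;g_I)\le\operatorname{viol}_I(p)$ on $B$. Every inequality of $I$ has $\gamma_{ij}\le c$, so Lemma 1 gives the lower bound everywhere. ∎

A *board* with parameters $s,t$ consists of $s$ disjoint gadgets. Gadget $r\in[s]$ has $2t$ *row vertices* $u(r,i,\sigma)$ and $t$ *column vertices* $v(r,j)$, where $i,j\in[t]$ and $\sigma\in\{\pm1\}$. A board thus uses $3st$ elements of $V$. A sign array $X\in\{\pm1\}^{[s]\times[t]\times[t]}$ defines a simple list of $st^2$ inequalities:
$$I(X)=\big\{\,p_{u(r,i,X_{rij})}-p_{v(r,j)}\le0\ :\ r\in[s],\ i,j\in[t]\,\big\}.$$

A *marking* $\theta$ selects one row vertex $u_r=u(r,i_r,\sigma_r)$ and one column vertex $v_r=v(r,j_r)$ in each gadget. Its *marked cells* are $e_r=(r,i_r,j_r)$.

Given a distribution $P$ on subsets of $[s]$, define a law $\nu(\theta,P)$ for $X$ as follows. Draw $Y\sim P$. Set $X_{e_r}=\sigma_r$ for $r\in Y$ and $X_{e_r}=-\sigma_r$ for $r\notin Y$. Fill all other cells with independent uniform signs. Then
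$$(p_{u_r}-p_{v_r}\le0)\in I(X)\iff r\in Y. \tag{1}$$

Two distributions of $Y$ *agree below order $d$* if they give the same value to $\Pr[S\subseteq Y]$ whenever $|S|<d$. Appendix B proves the following lemma.

**Lemma 3.** *Let $A\ge2$ and $K,\ell\ge1$ be integers, and let $s=\ell AK^2$. There are permutation-invariant distributions $P_+,P_-$ on subsets of $[s]$ that agree below order $\ell K$ and satisfy*
$$P_\pm(Y=\emptyset)=\frac{1\pm\eta}2\quad\text{for some}\quad\eta\ge\frac1{(2+14/A)^\ell-1}.$$

### 3.2 Indistinguishability of Short Records

The next lemma says that a record written without knowledge of the marking is uninformative, even to a reader who knows the marking.

**Lemma 4.** *Suppose that $P$ and $P'$ agree below order $d$. Let $M$ be any map from sign arrays to $\{0,1\}^b$. Let $\Delta_\theta$ be the TV distance between the laws of $M(X)$ under $\nu(\theta,P)$ and $\nu(\theta,P')$. For a uniformly random marking and any $\zeta\in[t^{-2},1]$,*
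$$\mathbb E_\theta[\Delta_\theta]\le(\zeta t^2)^{-d/2}\,2^{\zeta b}.$$

*Proof.* For $y\in\{0,1\}^b$, let $f_y$ be the indicator of $M(X)=y$, and let $\pi_y$ be its mean under the uniform distribution. Let $D_y(\theta)$ be the difference between the probabilities of $y$ under the two laws.

A Fourier character that involves an unmarked cell has mean zero under both laws. Writing $e_S=\{e_r:r\in S\}$, we therefore have
$$D_y(\theta)=\sum_{S\subseteq[s]}\kappa_S\,\hat f_y(e_S)\prod_{r\in S}\sigma_r,\qquad \kappa_S=(\mathbb E_P-\mathbb E_{P'})\prod_{r\in S}(2\cdot\mathbb 1_{r\in Y}-1).$$
Here $|\kappa_S|\le2$, and $\kappa_S=0$ for $|S|<d$.

Averaging $D_y^2$ over the signs $\sigma_r$ removes all cross terms. A fixed set $U$ of cells can equal $e_S$ for at most one $S$, and does so with probability at most $t^{-2|U|}$. By Proposition 2,
$$\mathbb E_\theta[D_y^2]\le4\sum_{|U|\ge d}t^{-2|U|}\hat f_y(U)^2\le4(\zeta t^2)^{-d}\sum_U\zeta^{|U|}\hat f_y(U)^2\le4(\zeta t^2)^{-d}\pi_y^{2/(1+\zeta)}.$$
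Since $\sum_y\pi_y=1$, the Cauchy–Schwarz inequality and concavity give
$$\mathbb E_\theta[\Delta_\theta]=\frac12\sum_y\mathbb E_\theta|D_y|\le(\zeta t^2)^{-d/2}\sum_y\pi_y^{1/(1+\zeta)}\le(\zeta t^2)^{-d/2}\,2^{b\zeta/(1+\zeta)}.\qquad∎$$

### 3.3 Hard Distributions

**Lemma 5.** *Let $s$ and $\eta$ be as in Lemma 3, and let $t\ge2$ satisfy $6st\le n$. For every $b$-bit learner, there are distributions $\mathcal D_0,\mathcal D_1$ on $\mathcal G_{st^2}$ whose expected losses $F_0,F_1$ satisfy the following.*

1. *$F_a(\mathbf 0)=C/3$ and $\mathrm{OPT}_{\mathcal D_a}\le(1-\eta)C/3$ for $a=0,1$.*
2. *$F_0(p)+F_1(p)\ge2C/3$ for all $p\in\mathbb R^V$.*
3. *The laws of $\hat p$ under $\mathcal D_0$ and $\mathcal D_1$ have TV distance at most $T\,2^{-\ell K+4b/t^2}$.*

*Proof.* Take two disjoint boards, numbered $0$ and $1$. Give board $h$ a marking $\theta_h$, with marked vertices $u_{hr}$ and $v_{hr}$. The *link* is the simple list
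$$p_{v_{1-h,r}}-p_{u_{hr}}\le-C\qquad(h\in\{0,1\},\ r\in[s]).$$
It has $2s\le st^2$ inequalities. The distribution $\mathcal D_a$ returns $g_I$, where $I$ is chosen in one of three equally likely ways:

- $I$ is the link.
- $I=I(X)$ on board $a$, with $X\sim\nu(\theta_a,P_+)$.
- $I=I(X)$ on board $1-a$, with $X\sim\nu(\theta_{1-a},P_-)$.

We evaluate losses by Lemma 2. The first two claims hold for all markings.

*Claim 1.* The point $\mathbf 0$ violates the link by $C$ and satisfies every $I(X)$. Thus $F_a(\mathbf 0)=C/3$. Next, define $p\in B$ by
$$p_{u_{ar}}=C,\qquad p_{v_{ar}}=-C,\qquad p_{u_{1-a,r}}=p_{v_{1-a,r}}=0\qquad(r\in[s]).$$
Set unmarked row vertices to $-C$, unmarked column vertices to $C$, and unused coordinates to $0$. This point satisfies the link and every list on board $1-a$. On board $a$, it can violate only the inequalities in (1), and it violates them by $2C$. Hence
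$$F_a(p)=\tfrac13\cdot2C\cdot P_+(Y\ne\emptyset)=(1-\eta)C/3.$$

*Claim 2.* Fix any $p$, and let $\alpha_h=\frac1s\sum_r(p_{u_{hr}}-p_{v_{hr}})$. Averaging over the inequalities of the link shows that its loss is at least $C-(\alpha_0+\alpha_1)/2$.

The loss on board $h$ is nonnegative. When $Y\ne\emptyset$, it is at least the average of $p_{u_{hr}}-p_{v_{hr}}$ over $r\in Y$, by (1). By permutation invariance, its expectation under $P_\pm$ is at least $P_\pm(Y\neq\emptyset)\,\alpha_h$.

In $F_0+F_1$, each board occurs once with $P_+$ and once with $P_-$, and the two probabilities of $Y\ne\emptyset$ sum to one. Therefore
$$F_0(p)+F_1(p)\ge\tfrac13\big(2C-\alpha_0-\alpha_1+\alpha_0+\alpha_1\big)=2C/3 .$$

*Claim 3.* Choose the two markings uniformly at random, and fix the seed $\omega$. The mixtures $\mathcal D_0$ and $\mathcal D_1$ differ only by exchanging $P_+$ and $P_-$ on each board. Apply Lemma 4 with $\zeta=4/t^2$ to each board. By convexity of TV, the two laws of any one record have expected TV distance at most $2^{-\ell K+4b/t^2}$.

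Given the seed and the markings, the records are independent, so the distance between the joint laws is at most the sum of these distances. Average over $\omega$, and fix markings for which the result is at most its mean. Computing $\hat p$ from the seed and the records cannot increase the distance. ∎

*Proof of Theorem 1.* Apply Lemma 3 with $\ell=1$ and $A=\lceil14/\delta\rceil\le15/\delta$. Then $\eta\ge1/(1+\delta)\ge1-\delta$. Since $b\ge\sqrt n$,
$$s=AK^2\le\tfrac{15}{4096}\,\delta^{1/3}n^{4/3}b^{-2/3}\le n/12 .$$
So $t=\lfloor n/(6s)\rfloor$ satisfies $t\ge2$ and $t\ge n/(12s)$. It follows that
$$\frac{4b}{t^2}\le\frac{129600\,K^4b}{\delta^2n^2}\le\frac{129600}{64^3}K\le\frac K2 .$$
Let $Q_0,Q_1$ be the laws of $\hat p$ in Lemma 5. Their common part $Q_0\wedge Q_1$ has mass at least $1-T2^{-K/2}$. As $F_0,F_1\ge0$,
$$\int F_0\,dQ_0+\int F_1\,dQ_1\ge\int(F_0+F_1)\,d(Q_0\wedge Q_1)\ge\frac{2C}3\big(1-T2^{-K/2}\big).$$
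One of $\mathcal D_0,\mathcal D_1$ therefore has all the stated properties. ∎

*Proof of Theorem 2.* Apply Lemma 3 with $A=7$ and $\ell=\lfloor\log_4(C/(4\varepsilon))\rfloor\ge1$. Then $\eta>4^{-\ell}\ge4\varepsilon/C$ and $s=7\ell K^2\le3.5\Lambda$.

Let $t=\lfloor\sqrt{m/s}\rfloor$. The assumptions on $m$ give $t\ge2$ and $6st\le6\sqrt{sm}\le n$. Moreover, $st^2\le m$ and
$$4b/t^2\le16sb/m\le\ell K/2.$$

Since $\varepsilon<\eta C/3$, the first two claims of Lemma 5 show that no prediction has excess loss at most $\varepsilon$ under both $\mathcal D_0$ and $\mathcal D_1$. A learner with accuracy $\varepsilon$ thus has output laws at TV distance at least $1/3$. The third claim gives $T\ge2^{\ell K/2}/3$. Finally, $C/\varepsilon<4^{\ell+2}\le2^{6\ell}$. ∎

Appendix D transfers Theorem 1 to bipartite matching.

## 4 Learning from Incomplete Inequality Systems

We now show that the exponent in Theorem 2 has the right order.

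**Theorem 3.** *Let $K\ge2$ be an integer and $0<\varepsilon\le C/16$. Accuracy $\varepsilon$ can be achieved from $T=n(C/\varepsilon)^{O(K)}$ samples with either of the following prediction-independent records.*

1. *On $\mathcal G_m$: at most $O(m/K+K\log(C/\varepsilon))$ inequalities.*
2. *On instances with bounded $\arg\min g$: at most $O(n/K+K\log(C/\varepsilon))$ optimal solutions, each with an index in $V_0$.*

*The prediction is computed in a number of arithmetic operations polynomial in $T$ and the size of the records.*

In the range of Theorem 2, the first record consists of $O(m/K)$ inequalities.

The most violated inequality yields a subgradient, but it has usually been deleted. We compensate with a signed combination of the most violated survivors. The coefficients come from the next lemma, which is proved in Appendix C.

**Lemma 6.** *Let $K\ge2$ and $\ell\ge1$ be integers, and let $\rho=1-1/K$. There is an explicit sequence $(c_j)_{j\ge0}$, zero for $j\ge2(\ell+1)K$, such that $\sum_j|c_j|\le9^{(\ell+1)K}$ and the numbers*
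$$\beta_N=\sum_{j=0}^Nc_j\binom Nj(1-\rho)^{j+1}\rho^{N-j}$$
*satisfy $|\beta_0-1|+\sum_{N\ge1}|\beta_N|\le8e^{-\ell}$.*

*Proof of Theorem 3.* In both cases, $\bar\mu(\cdot;g)$ is, on $B$, the maximum of a list of at most $m$ nonnegative convex *pieces*. In the first case, the pieces are $(p_j-p_i-c)_+$. In the second, put $m=n+1$ and use the pieces $\max_j(p_j-p_i-\gamma_{ij})$ for $i\in V_0$. By Lemma 1, such a piece is determined by $i$ and the optimal solution $q^{(i)}$. Every piece has subgradients of $\ell_1$-norm at most $2$. Fix a choice of subgradient that depends only on the piece and the point.

*Records.* Let $\ell=\lceil\ln(216C/\varepsilon)\rceil$ and $J=\lceil6m/K\rceil+5(\ell+1)K$. Keep each piece independently with probability $1/K$, preserving the order of the list. If $J$ or more pieces survive, store an empty record. This overflow has probability at most $(em/(KJ))^J\le2^{-J}$.

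*Subgradient estimate.* Fix $g$ and $p\in B$, and let $p^*\in B$ minimize $F_{\mathcal D}$. Sort the pieces by decreasing value at $p$, breaking ties by list order. Let $a_0,a_1,\dots$ be their subgradients in this order, padded with zero vectors. Then
$$\bar\mu(p;g)-\bar\mu(p^*;g)\le\langle a_0,p-p^*\rangle,\qquad|\langle a_N,p-p^*\rangle|\le4C\quad\text{for all }N.$$
Sort the recorded pieces in the same way, with subgradients $a'_0,a'_1,\dots$, and set $z=\sum_jc_ja'_j$. Then $\|z\|_2\le\Gamma:=2\cdot9^{(\ell+1)K}$.

First ignore overflow. The piece of rank $N$ survives with rank $j$ with probability $\binom Nj(1-\rho)^{j+1}\rho^{N-j}$. So the expectation of $z$ would be $\sum_N\beta_Na_N$. Overflow changes $\mathbb E\langle z,p-p^*\rangle$ by at most $4C\cdot9^{(\ell+1)K}2^{-J}\le4Ce^{-\ell}$. With Lemma 6, we obtain
$$\bar\mu(p;g)-\bar\mu(p^*;g)\le\mathbb E\langle z,p-p^*\rangle+36Ce^{-\ell}. \tag{2}$$

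*Learning.* Start from $p_1=\mathbf 0$. Compute $z_\tau$ at $p_\tau$ from the $\tau$th record, and let $p_{\tau+1}$ be the Euclidean projection onto $B$ of $p_\tau-\frac C\Gamma\sqrt{n/T}\,z_\tau$. For every sequence of vectors with $\|z_\tau\|_2\le\Gamma$, the standard analysis of online gradient descent (Zinkevich, 2003) gives
$$\sum_{\tau=1}^T\langle z_\tau,p_\tau-p^*\rangle\le C\Gamma\sqrt{nT}.$$
Output the average $\hat p$ of $p_1,\dots,p_T$. The point $p_\tau$ is independent of $g_\tau$ and its record. Hence (2) and convexity give
$$\mathbb E[F_{\mathcal D}(\hat p)]-\mathrm{OPT}_{\mathcal D}\le C\Gamma\sqrt{n/T}+36Ce^{-\ell}\le\varepsilon/3$$
for $T=\lceil36n(C\Gamma/\varepsilon)^2\rceil=n(C/\varepsilon)^{O(K)}$. The excess loss is nonnegative because $\hat p\in B$, so Markov's inequality completes the proof. ∎

**Corollary 1.** *Let $C=n$ and $\varepsilon=1$, and consider instances with bounded sets of minimizers. For every fixed $\alpha>0$ and large $n$, recording $\alpha n$ indexed optimal solutions per instance permits learning from polynomially many samples. No rule that records $o(n/\log^2n)$ of them does.*

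*Proof.* The first claim is Theorem 3 with a large constant $K$. For the second, fix any $K$ and put $m=\lfloor n^2/(126K^2\log_2n)\rfloor$. On the hard instances of Theorem 2, the records have $o(n^2/\log n)$ bits, which is at most $m/(224K)$ for large $n$. So $T\ge n^{K/12}/3$, and $K$ was arbitrary. ∎

## 5 Revising the Recording Rule

The distributions of Section 3 become easy if the learner may first find the markings and then change its rule. We now construct distributions for which this does not help. An *$R$-round $b$-bit learner* divides the samples into $R$ consecutive batches. Its recording rules for a batch may depend on all records of the earlier batches.

**Theorem 4.** *Fix $\delta\in(0,1)$ and let $n$ be sufficiently large. Let $1\le R\le\log_2n$, $C=(2n)^{2R+4}$, and $1\le b\le n^{2-\delta}$. Every $R$-round $b$-bit learner with accuracy $1$ on discrete energy functions needs*
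$$T\ge\tfrac12\,n^{(\delta/4)\log_2n}.$$

For comparison, the learner of Sakaue and Oki needs $O(nC^2)=n^{O(R)}$ samples on the same problem.

*Proof.* We build a chain of boards in which each stage encodes the marking of the next.

*Construction.* Let $s=\lceil\log_2n\rceil$ and let $t$ be a power of two. A marking is then a string of $\kappa=s(1+2\log_2t)$ bits, which names the marked row and column vertex of each gadget. Take the largest $t$ with $2\kappa(R+1)(3st+1)\le n$. Then $t=\Omega(n/\log^4n)$, so $t^2\ge n^{2-\delta/2}$ for large $n$.

A *literal* $\lambda$ asserts the value of one of the $\kappa$ bits, and $\neg\lambda$ is its negation. Each vertex $w$ of a board has an *address* $\operatorname{ad}(w)$. This is the set of literals that spell its name, so $w$ is marked exactly when all of them are true.

Fix $\theta_0$, and draw $\theta_1,\dots,\theta_{R+1}$ independently and uniformly. For each *stage* $h\in[R+1]$ and each literal $\lambda$, create one extra variable and one board marked by $\theta_{h-1}$. On this board, $X\sim\nu(\theta_{h-1},P)$. Here $P$ is uniform on the subsets of even size if $\lambda$ is true under $\theta_h$, and uniform on those of odd size otherwise. These two distributions agree below order $s$.

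Write points of $B$ as $p=C(2x-\mathbf 1)$ with $x\in[0,1]^V$. Let $z_{h,\lambda}$ be the coordinate of $x$ at the extra variable. Let $z^*_{h,\lambda}\in\{0,1\}$ be the truth value of $\lambda$ under $\theta_h$, and define the constants $z_{0,\lambda}=z^*_{0,\lambda}$. With $z=z_{h,\lambda}$, and with $u$ and $v$ ranging over the row and column vertices of the board, put
$$\Phi^\circ_{h,\lambda}(x)=\mathbb E_X[\operatorname{viol}_{I(X)}(x)]+\sum_u(z-x_u)_++\sum_vx_v+\big(s(2t-1)+1-2^{-s}\big)(1-z),$$
$$\Phi_{h,\lambda}(x)=\Phi^\circ_{h,\lambda}(x)+2\sum_u\sum_{\lambda'\in\operatorname{ad}(u)}(x_u-z_{h-1,\lambda'})_++2\sum_v\sum_{\lambda'\in\operatorname{ad}(v)}(z_{h-1,\neg\lambda'}-x_v)_+ .$$
Let $\Phi=\sum_{h,\lambda}(2n)^{-2h}\Phi_{h,\lambda}$.

Each term of $\Phi$ is a nonnegative coefficient times $\mathbb E[\operatorname{viol}_I(p)]/(2C)$, for a fixed or random simple list $I$. In particular, $x_i$ and $1-x_i$ correspond to the bounds $p_i\le-C$ and $p_i\ge C$. Before weighting by $(2n)^{-2h}$, the coefficients of one stage sum to $O(n\log n)$. So all the coefficients of $\Phi$ sum to at most one.

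Let $\mathcal D$ choose each term with probability equal to its coefficient and return the corresponding $g_I$. With the remaining probability, it uses the empty list. By Lemma 2, $F_{\mathcal D}(p)=2C\,\Phi(x)$ on $B$. Only the random arrays depend on $\theta_1,\dots,\theta_{R+1}$.

*An accurate prediction reveals $\theta_{R+1}$.* Define $x^*$ as follows. On each board, the extra variable and the marked rows equal $z^*_{h,\lambda}$. Unmarked rows and marked columns equal $0$, and unmarked columns equal $1$. Unused coordinates are arbitrary. All address terms vanish at $x^*$.

For any $x\in[0,1]^V$, let $E_h=\sum_\lambda|z_{h,\lambda}-z^*_{h,\lambda}|$, so that $E_0=0$. Fix a board, and obtain $x'$ from $x$ by resetting its unmarked rows to $0$ and its unmarked columns to $1$. Every unmarked vertex has a literal $\lambda'$ in its address that is false under $\theta_{h-1}$. For that literal,
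$$x_u\le(x_u-z_{h-1,\lambda'})_++E_{h-1}\quad\text{or}\quad1-x_v\le(z_{h-1,\neg\lambda'}-x_v)_++E_{h-1},$$
according as the vertex is a row or a column. Since $\Phi^\circ_{h,\lambda}$ is $2$-Lipschitz in each row and column coordinate,
$$\Phi_{h,\lambda}(x)\ge\Phi^\circ_{h,\lambda}(x')-6st\,E_{h-1}.$$

If $Y\ne\emptyset$, then (1) gives
$$\operatorname{viol}_{I(X)}(x')+\sum_r\big((z-x_{u_r})_++x_{v_r}\big)\ge z.$$
The unmarked vertices contribute exactly $s(2t-1)z+s(t-1)$ to the two sums in $\Phi^\circ_{h,\lambda}(x')$. Therefore
$$\Phi^\circ_{h,\lambda}(x')\ge s(3t-2)+1-2^{-s}+\big(2^{-s}-P(Y=\emptyset)\big)z,$$
with equality at $x^*$. The coefficient of $z$ is $-2^{-s}$ if $\lambda$ is true under $\theta_h$, and $2^{-s}$ otherwise. Summing over $\lambda$ and using $2^s\le2n$, we get
$$\sum_\lambda\big(\Phi_{h,\lambda}(x)-\Phi_{h,\lambda}(x^*)\big)\ge\frac{E_h}{2n}-2nE_{h-1}.$$
With the weights $(2n)^{-2h}$, these bounds telescope to
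$$\Phi(x)-\Phi(x^*)\ge(2n)^{-2R-3}E_{R+1}.$$

Clipping a prediction to $B$ increases none of the violations used here. By Lemma 2, it does not increase $F_{\mathcal D}$. So any prediction with excess loss at most $1$ has, after clipping, $E_{R+1}\le1/(4n)$. Rounding its extra variables recovers $\theta_{R+1}$.

*The records do not reveal $\theta_{R+1}$.* Consider a modified experiment in which, during batch $j$, all boards of stages $h>j$ use uniformly random arrays. By induction, the records of its first $j$ batches are independent of $\theta_{j+1},\dots,\theta_{R+1}$. In this experiment, the learner recovers $\theta_{R+1}$ with probability at most $2^{-\kappa}\le1/6$.

Couple the two experiments with the same markings and seed. While their histories agree, couple the next records optimally. The probability that they ever differ is at most the sum of the $T$ one-record TV distances, averaged over histories of the modified experiment.

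In the modified experiment, a rule used in batch $j$ is independent of the marking $\theta_{h-1}$ of every stage $h>j$. A uniform array is the equal mixture of the even and odd laws. So replacing either law by the uniform one changes the record by half the TV distance between the even and odd cases. By Lemma 4 with $d=s$ and $\zeta=1/b$, the expected change is at most $(b/t^2)^{s/2}\le n^{-\delta s/4}$.

Thus a learner with accuracy $1$ satisfies $2/3\le1/6+Tn^{-\delta s/4}$, which proves the theorem. ∎

## 6 Conclusion

Learning predictions close to sets of optimal solutions requires either a nearly complete description of each set or repeated feedback from the learner. No tie-breaking rule, short list of solutions, or substantially subquadratic sketch can replace the inequality systems of Sakaue and Oki. Compression by a constant factor is possible, at the price of a proportional increase in the exponent of the sample complexity.

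Two quantitative questions remain. For dense systems and constant relative accuracy, our bounds on $\log T$ are $(n^2/b)^{1/3}$ and roughly $n^2/b$, and the correct power is open. It is also open how many rounds of revision are needed in general for polynomial learnability with short records.

# Appendix

## A Proof of Lemma 1

By Proposition 1, the inequalities $q_j-q_i\le\gamma_{ij}$ define $\operatorname{conv}(\arg\min g)$. We also have $\gamma_{ii}=0$ and $\gamma_{ik}\le\gamma_{ij}+\gamma_{jk}$. Let $\Delta=\max_{i,j}(p_j-p_i-\gamma_{ij})$.

Every $q$ in this polyhedron satisfies
$$p_j-p_i-\gamma_{ij}\le(p_j-q_j)-(p_i-q_i)\le\|q-p\|_\infty^\pm,$$
so $\bar\mu(p;g)\ge\Delta$.

Conversely, let $q'_j=\min_{i\in V_0}(p_i+\gamma_{ij})$ for $j\in V_0$. Then $0\le p_j-q'_j\le\Delta$, and the triangle inequality for $\gamma$ gives $q'_j-q'_i\le\gamma_{ij}$. The point $q=(q'_j-q'_0)_{j\in V}$ therefore lies in the polyhedron and satisfies $\|q-p\|^\pm_\infty\le\Delta$.

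If $\arg\min g$ is bounded, all $\gamma_{ij}$ are finite integers. Then $q^{(i)}_k-q^{(i)}_j=\gamma_{ik}-\gamma_{ij}\le\gamma_{jk}$ for all $j,k\in V_0$. So $q^{(i)}$ is an integer point of the polyhedron, hence a minimizer. The last identity of the lemma follows from $\gamma_{ii}=0$. ∎

## B Proof of Lemma 3

Consider the $K+2$ nodes $\mathcal N=\{0,1\}\cup\{Aj^2:j\in[K]\}$. For $N\in\mathcal N$, let $\varphi(N)$ be proportional to $1/\prod_{N'\in\mathcal N\setminus\{N\}}(N-N')$, normalized so that $\varphi(0)=1$. Set $\varphi=0$ off $\mathcal N$.

These are divided-difference weights. Hence $\sum_N\varphi(N)Q(N)=0$ for every polynomial $Q$ of degree at most $K$. Their signs alternate, so $\varphi(1)<0$. From
$$\prod_{i\in[K]\setminus\{j\}}|j^2-i^2|=\frac{(K+j)!\,(K-j)!}{2j^2},$$
we get
$$|\varphi(Aj^2)|=\frac{2\,(K!)^2}{(Aj^2-1)\,(K+j)!\,(K-j)!}\le\frac4{Aj^2}.$$
The positive entries of $\varphi$ thus sum to at most $1+7/A$. All entries sum to zero, so $\|\varphi\|_1\le2+14/A$.

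Let $\psi$ be the $\ell$-fold convolution of $\varphi$. It is supported on $\{0,\dots,s\}$, and it satisfies $\psi(0)=1$ and $\|\psi\|_1\le(2+14/A)^\ell$. It annihilates all polynomials of degree less than $\ell K$. Indeed, for $i<\ell K$, every monomial of $(N_1+\dots+N_\ell)^i$ has degree less than $K$ in some variable.

Write $\psi=\psi_+-\psi_-$ for its positive and negative parts. Each has mass $Z=\|\psi\|_1/2\ge1$. With $\mathbb 1_0$ denoting the unit mass at $0$, define the probability distributions
$$\pi_\pm=\frac{\psi_\pm+(Z-1)\mathbb 1_0}{2Z-1}.$$
They satisfy $\pi_\pm(0)=(1\pm\eta)/2$ with $\eta=1/(2Z-1)$, which obeys the claimed bound. They also have equal moments of every order less than $\ell K$.

To sample from $P_\pm$, draw $N\sim\pi_\pm$ and let $Y$ be a uniformly random $N$-element subset of $[s]$. Then
$$\Pr[S\subseteq Y\mid N]=\prod_{i=0}^{|S|-1}\frac{N-i}{s-i}$$
is a polynomial in $N$ of degree $|S|$. Hence $P_+$ and $P_-$ agree below order $\ell K$. ∎

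## C Proof of Lemma 6

Let
$$G(u)=\frac1K\sum_{k=\ell K}^{(\ell+1)K-1}u^k.$$
Since $G(1)=1$, we can define the $c_j$ by the polynomial identity
$$\sum_jc_jw^j=(1+\rho)\,\frac{1-G(u)^2}{1-u},\qquad u=\rho^2-\rho(1+\rho)w .$$

*Size of the coefficients.* The polynomial $G^2$ has nonnegative coefficients summing to one, and has degree $D<2(\ell+1)K$. So $(1-G^2)/(1-u)$ has degree $D-1$ and coefficients in $[0,1]$. As a polynomial in $w$, $u$ has coefficients of total absolute value at most $3$. Therefore
$$\sum_j|c_j|\le2\sum_{k<D}3^k\le9^{(\ell+1)K}.$$

*Generating function.* Put $w=(1-\rho)z/(1-\rho z)$. Then
$$u=\rho\,\frac{\rho-z}{1-\rho z},\qquad1-u=\frac{1-\rho^2}{1-\rho z}.$$
Using $\sum_{N\ge j}\binom Nj\rho^{N-j}z^N=z^j/(1-\rho z)^{j+1}$, we obtain
$$\sum_N\beta_Nz^N=\frac{1-\rho}{1-\rho z}\sum_jc_jw^j=1-G(u)^2 .$$
It remains to bound $\sum_N|h_N|$, where $H(z)=G(u(z))^2=\sum_Nh_Nz^N$. This function is analytic for $|z|<1/\rho$.

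*Bound on the bias.* Since $\rho^K\le1/e$, we have $|h_0|=G(\rho^2)^2\le e^{-4\ell}$. The map $z\mapsto u$ sends the unit circle bijectively onto the circle $|u|=\rho$. Let $\|\cdot\|$ be the $L^2$ norm for the uniform probability measure on the latter circle. By Parseval's identity,
$$\|G\|^2\le\rho^{2\ell K}/K\le e^{-2\ell}/K,\qquad\|uG'\|\le(\ell+1)K\,\|G\|.$$
Proposition 3, a change of variables, and the Cauchy–Schwarz inequality give
$$\sum_{N\ge1}|h_N|\le\oint_{|u|=\rho}|G(u)G'(u)|\,|du|\le2\pi\|G\|\,\|uG'\|\le2\pi(\ell+1)e^{-2\ell}.$$
As $\ell+1\le e^\ell$, the total is at most $(2\pi+1)e^{-\ell}\le8e^{-\ell}$. ∎

## D Lower Bound for Bipartite Matching

We show that Theorem 1 also holds for the dual of maximum-weight perfect matching in the complete bipartite graph with $n$ vertices on each side and integer weights in $[-3C,C]$. This dual problem is
$$\text{minimize}\ \ \sum_ip_i-\sum_jp'_j\qquad\text{subject to}\qquad p_i-p'_j\ge w_{ij}\quad(i,j\in V).$$

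Let $I$ be one of the lists used in Lemma 5. Set $w_{ii}=0$ for all $i$. Set $w_{ij}=-c$ if $(p_j-p_i\le c)\in I$, and $w_{ij}=-3C$ for all remaining pairs.

Every feasible solution has $p\ge p'$, so its objective value is nonnegative and vanishes only if $p=p'$. For any $p\in B$, the point $q$ from the proof of Lemma 2 satisfies $I$ and lies in $[-C,2C]^V$. Hence $(q,q)$ is feasible and optimal. It follows that every optimal solution has two equal halves, each satisfying $I$.

The loss of an arbitrary prediction $(p,p')$ is therefore at least $\operatorname{viol}_I(p)$, and the loss of $(p,p)$ equals $\operatorname{viol}_I(p)$ for $p\in B$. These are the only properties of the loss used in the three claims of Lemma 5 and in the proof of Theorem 1, so both arguments apply unchanged.

Finally, an integral optimal dual solution, normalized by $p_1=0$, takes $O(n\log 2C)$ bits. The bound thus covers every rule for selecting the optimal duals from which a warm-start is learned. ∎
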